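# Lipschitz Modulus of the Optimal Value in Semidefinite and Symmetric Cone Programming: An Exact Formula and a Square-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the optimal value of linear programs over a symmetric cone, a class that includes semidefinite and second-order cone programs. The constraint operator is fixed, the objective and the right-hand side are perturbed, and the optimal value function is restricted to the problems where it is finite. No constraint qualification, boundedness or attainment is assumed. We prove that exactly one of two things happens around every such problem. Either the function is Lipschitz continuous, with a modulus given exactly by the extreme points of the primal and dual optimal sets, or every neighborhood contains arbitrarily close pairs of problems whose values differ by at least a constant times the square root of their distance. Hence Hölder continuity of order greater than 1/2 implies Lipschitz continuity. A condition on the nominal optimal sets decides which case occurs, and for almost every constraint operator it reduces to a count of dimensions. We also characterize, locally and globally, the systems over a symmetric cone that satisfy Hoffman's error bound uniformly in the right-hand side.

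**Keywords** Lipschitz modulus · Optimal value · Semidefinite programming · Symmetric cones · Error bounds

**Mathematics Subject Classification** 90C31 · 90C22 · 49J53 · 49K40

## 1 Introduction

This paper is concerned with the Lipschitz continuity of $\vartheta^R$, the optimal value function restricted to its domain, in conic linear programming. We work under *canonical perturbations*, that is, perturbations of the objective and of the right-hand side (RHS).

The starting point is the work of Gisbert, Cánovas, Parra and Toledo [1] on ordinary linear programming (LP), which builds on [2]. They show that the Lipschitz modulus of $\vartheta^R$ is finite at every solvable problem, even when the Slater condition fails. They bound it by the largest norm of a dual optimal vertex plus the largest norm of a primal one, and they prove equality when the optimal set is bounded. Further cases of equality are obtained in [3]. Behind these results lies the polyhedral theory of Hoffman [4] and of Walkup and Wets [5].

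We ask how much of this survives in semidefinite programming. When the primal and dual Slater conditions hold, Lipschitz continuity is classical [6,7]. Without them, there are Hölder error bounds for a fixed system [8], and the fixed systems that enjoy strong duality for all objectives have been characterized [9]. Those results do not compare two perturbed problems. Conditions of constant rank type give error bounds and bounded multipliers in nonlinear and semidefinite programming [10–13], but they are used there as sufficient conditions. We know of no earlier characterization of the Lipschitz continuity of $\vartheta^R$ for semidefinite or second-order cone programs, and of no formula for its modulus when a Slater condition fails.

Theorem 4.1 provides both, for every symmetric cone. It shows that the extreme point expression of [1] is the exact modulus whenever the modulus is finite. It also shows that Lipschitz continuity cannot fail mildly: when it fails, $\vartheta^R$ is not Hölder continuous of any order above $1/2$. This gap is false for general convex cones.

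The method is to rotate the faces of the cone by its automorphisms. A small rotation of a complementary pair is a small canonical perturbation, but it acts like a perturbation of the constraint operator. For this reason our criterion is related to the constant positive linear dependence condition of Qi and Wei [10]. Its generic form resembles the nonsingularity condition of Luo and Tseng [14] for linear systems with perturbed coefficients. The nonnegative orthant has no small rotations, which explains why [1] needs no assumption for finiteness.

Section 2 presents the model and the tools. Section 3 establishes the square-root estimate, and Section 4 proves the main theorem. Section 5 treats generic constraint operators. Section 6 deals with Hoffman's bound and identifies the operators for which $\vartheta^R$ is Lipschitz continuous everywhere, as in LP. Section 7 summarizes the results.

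## 2 Preliminaries and Main Goals

We first introduce the model, then the quantities and the condition that appear in the main theorem, and finally some auxiliary results.

### 2.1 The Parameterized Model

Let $V$ be a Euclidean Jordan algebra with unit $\mathbf 1$, inner product $\langle y,z\rangle=\operatorname{tr}(y\circ z)$ and cone of squares $K$. Thus $K$ is a self-dual cone and a product of irreducible symmetric cones, which we call *blocks*. The reader may think of $V$ as a space of block diagonal symmetric matrices and of $K$ as its positive semidefinite cone. Euclidean norms are written $|\cdot|$.

Fix a linear operator $A:\mathbb R^n\to V$. For $\pi=(c,b)\in\mathbb R^n\times V$, consider the problem and its dual

$$
\inf\{c'x:\ b-Ax\in K\},\qquad \sup\{-\langle b,y\rangle:\ A^*y=-c,\ y\in K\}. \tag{1}
$$

The feasible set, optimal value and optimal set of the first problem are $\mathcal F(b)$, $\vartheta(\pi)$ and $\mathcal F^{op}(\pi)$. The optimal set of the second is $\Lambda(\pi)$. We write $\operatorname{dom}\vartheta$ for the set where $\vartheta$ is finite, and $\vartheta^R$ for the restriction of $\vartheta$ to it.

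Both $\mathbb R^n$ and $V$ carry arbitrary norms $\|\cdot\|$, with dual norms $\|\cdot\|_*$, and $\|\pi\|:=\max\{\|c\|_*,\|b\|\}$. We assume that $n\ge1$ and that $A$ is injective. Injectivity is no restriction: a finite value forces $c\perp\ker A$, so one may pass to $\mathbb R^n/\ker A$ with the quotient norm. Put

$$N:=\operatorname{range}A,\qquad L:=\ker A^*=N^\perp .$$

Let $\mathcal S(\pi)$ be the set of Karush–Kuhn–Tucker (KKT) pairs. These are the feasible pairs $(x,y)$ of (1) whose *slack* $s=b-Ax$ is orthogonal to $y$. The mapping $\mathcal S$ has closed graph. When $\mathcal S(\pi)$ is nonempty, it equals $\mathcal F^{op}(\pi)\times\Lambda(\pi)$ and contains no line.

We call $b$ *strictly feasible* if $b\in N+\operatorname{int}K$, and $c$ *strictly feasible* if $c\in-A^*(\operatorname{int}K)$. These are the two Slater conditions. Let $\Pi^\circ$ be the open convex set where both hold. By separation, for every subspace $M$ and every $z\in V$,

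$$
z\in M^\perp+\operatorname{int}K\iff \langle z,w\rangle>0\ \text{ for all } w\in (M\cap K)\setminus\{0\}. \tag{2}
$$

If $\pi\in\operatorname{dom}\vartheta$, then $\langle b,w\rangle\ge0$ on $L\cap K$, and $c'd\ge0$ whenever $-Ad\in K$. Hence $(c-\tau A^*\mathbf 1,\,b+\tau\mathbf 1)\in\Pi^\circ$ for $\tau>0$, and $\operatorname{dom}\vartheta\subset\operatorname{cl}\Pi^\circ$.

We use the conic duality theorem [6]: if one problem in (1) is strictly feasible and has a finite value, then the other attains the same value.

### 2.2 Main Goals

Fix a nominal problem $\bar\pi=(\bar c,\bar b)\in\operatorname{dom}\vartheta$. The goal is to compute

$$
\operatorname{lip}\vartheta^R(\bar\pi)=\limsup_{\substack{\pi,\tilde\pi\to\bar\pi,\ \pi\ne\tilde\pi\\ \pi,\tilde\pi\in\operatorname{dom}\vartheta}}\frac{|\vartheta(\pi)-\vartheta(\tilde\pi)|}{\|\pi-\tilde\pi\|}.
$$

When $\mathcal S(\bar\pi)\neq\emptyset$, define the possibly infinite constants

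$$
k^+:=\sup\{\|y\|_*:\ y\in\operatorname{extr}\Lambda(\bar\pi)\},\qquad e^+:=\sup\{\|x\|:\ x\in\operatorname{extr}\mathcal F^{op}(\bar\pi)\},
$$

where extr denotes the set of extreme points. In LP these are the two terms of [1, Theorem 5.2].

We need the following standard facts [15, Chapters III–IV], [16].

- The faces of $K$ are the sets $F=K\cap V_u$, where $u$ is an idempotent and $V_u=\{z:u\circ z=z\}=\operatorname{span}F$. With $q_F:=\mathbf 1-u$, one has $F=K\cap q_F^\perp$. Multiplication by $q_F$ is self-adjoint, has kernel $V_u$, and has eigenvalues in $\{0,\frac12,1\}$.
- The identity component $G$ of the automorphism group of $V$ is a compact connected Lie group of orthogonal maps preserving $K$. Two faces lie in the same $G$-orbit exactly when their idempotents have the same rank in each block. We then say that they have the same *type*. There are finitely many types.

For real symmetric matrices, $G$ consists of the maps $Z\mapsto RZR'$ with $R$ a rotation. In LP, $G=\{\mathrm{id}\}$. For $z\in K$, let $F(z)$ be the face that has $z$ in its relative interior.

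**Definition 2.1** A face $F$ *meets* a subspace $M$ if $F\cap M\ne\{0\}$. It meets $M$ *robustly* if $gF$ meets $M$ for all $g\in G$ near the identity.

Let $(x,y)\in\mathcal S(\bar\pi)$ have slack $s$. The smallest face of $\Lambda(\bar\pi)$ containing $y$ is $(y+L)\cap F(y)$. It is unbounded exactly when $F(y)$ meets $L$. Likewise, the smallest face of $\mathcal F^{op}(\bar\pi)$ containing $x$ is unbounded exactly when $F(s)$ meets $N$.

**Definition 2.2** *Unbounded faces persist* at $\bar\pi$ if the following holds for every $(x,y)\in\mathcal S(\bar\pi)$ with slack $s$. If $F(y)$ meets $L$, it does so robustly, and if $F(s)$ meets $N$, it does so robustly.

This condition refers only to $K$, $A$ and the nominal optimal sets. We also use the cones

$$
D:=\{d:\ -Ad\in K,\ \bar c'd=0\},\qquad W:=\{w\in L\cap K:\ \langle\bar b,w\rangle=0\}.
$$

By (2), $\bar\pi\in\Pi^\circ$ if and only if both are $\{0\}$. If $\mathcal S(\bar\pi)\ne\emptyset$, its recession cone is $D\times W$.

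### 2.3 Auxiliary Results

**Lemma 2.1**

(i) *Let $P$ be the orthogonal projection onto the span of a face $F$. For all $z\in K$,*
$$\operatorname{tr}Pz\le\operatorname{tr}z\qquad\text{and}\qquad|z-Pz|\le2\sqrt{\langle q_F,z\rangle\operatorname{tr}z}.$$

(ii) *If $z^r\to z$ in $K$ and no $F(z^r)$ meets $M$, then $F(z)$ does not meet $M$ robustly.*

*Proof* (i) First, $\operatorname{tr}Pz=\langle\mathbf 1-q_F,z\rangle\le\operatorname{tr}z$. Next, a unit vector $h\perp\operatorname{span}F$ can be written as $h=q_F\circ v$ with $|v|\le2$. The bilinear form $(v_1,v_2)\mapsto\langle z,v_1\circ v_2\rangle$ is positive semidefinite. Therefore
$$\langle z,h\rangle^2\le\langle z,q_F\rangle\langle z,v^2\rangle\le4\langle z,q_F\rangle\operatorname{tr}z .$$

(ii) There are finitely many types and $G$ is compact. So, along a subsequence, $F(z^r)=g_rF$ for a fixed face $F$ and some $g_r\to\mathrm{id}$. Since $g_r^{-1}z^r\in F$, we have $z\in F$. Hence $g_rF(z)\subset F(z^r)$, and $g_rF(z)$ does not meet $M$. □

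**Lemma 2.2**

(i) *If $(x,y)\in\mathcal S(\pi)$ and $(\tilde x,\tilde y)\in\mathcal S(\tilde\pi)$, then*
$$\vartheta(\pi)-\vartheta(\tilde\pi)\le(c-\tilde c)'\tilde x-\langle b-\tilde b,y\rangle. \tag{3}$$

(ii) *Let $(x,y)\in\mathcal S(\pi)$ have slack $s$. If $b$ is strictly feasible, $F(y)$ does not meet $L$. If $c$ is strictly feasible, $F(s)$ does not meet $N$. On $\Pi^\circ$, the mapping $\mathcal S$ is upper semicontinuous with nonempty compact convex values.*

(iii) *If $\pi^r\to\bar\pi$, $(x^r,y^r)\in\mathcal S(\pi^r)$ and $|(x^r,y^r)|\to\infty$, then every cluster point of $(x^r,y^r)/|(x^r,y^r)|$ lies in $D\times W$.*

(iv) *Let $U$ be open, and suppose that $\|x\|\le R_1$ and $\|y\|_*\le R_2$ on $\mathcal S(U\cap\Pi^\circ)$. Then all $\pi,\tilde\pi\in U\cap\operatorname{cl}\Pi^\circ$ have KKT pairs, and*
$$|\vartheta(\pi)-\vartheta(\tilde\pi)|\le R_1\|c-\tilde c\|_*+R_2\|b-\tilde b\|.$$

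*Proof* (i) Subtract the inequality $\vartheta(\tilde\pi)\ge\tilde c'\tilde x+\langle y,A\tilde x-\tilde b\rangle$ from the equality $\vartheta(\pi)=c'\tilde x+\langle y,A\tilde x-b\rangle$.

(ii) If $w\in F(y)\cap L$, then $\langle b,w\rangle=\langle s,w\rangle=0$, so $w=0$ by (2). The second assertion is analogous. On $\Pi^\circ$, KKT pairs exist by duality. Locally we can choose a feasible slack $\hat s$ and a dual feasible $\hat y$, both in $\operatorname{int}K$ and continuous in $\pi$. From $\langle \hat y-y,\hat s-s\rangle=0$ we get
$$\langle\hat y,s\rangle+\langle y,\hat s\rangle=\langle\hat y,\hat s\rangle .$$
So $\mathcal S$ is locally bounded, and its graph is closed.

(iii) A cluster point $(d,w)$ satisfies $-Ad\in K$, $w\in L\cap K$ and $\bar c'd+\langle\bar b,w\rangle=0$. Both terms of this sum are nonnegative, so both vanish.

(iv) By passing to limits, each problem in $U\cap\operatorname{cl}\Pi^\circ$ has a KKT pair with the same bounds. Now apply (3). □

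## 3 Square-Root Variation of the Optimal Value

This section shows that large solutions on bounded faces force a square-root variation of the value. A large multiplier only gives a large slope, which might last for a negligible distance. The next lemma selects a face of minimal dimension, on which a slope of order $m$ lasts for a distance of order $m^{-2}$.

**Lemma 3.1** *Let $M\subset V$ be a subspace, $Q$ the orthogonal projection onto $M^\perp$, and $\bar z\in V$. Let $\mathfrak F$ be a family of faces of $K$ that do not meet $M$, closed under taking subfaces. Suppose that the union of $\mathfrak F$ contains a sequence $z^r$ with $|z^r|\to\infty$ and $Q(z^r-\bar z)\to0$.*

*Then, for every $\sigma\in\,]0,\frac12]$, there are $a>0$, positive numbers $\varepsilon_r\to0$, faces $F_r\in\mathfrak F$ and points $\hat z^r\in F_r$ such that $|Q(\hat z^r-\bar z)|\le\sigma$ and*

$$
\sigma\langle q_{F_r},z\rangle+\varepsilon_r\operatorname{tr}z+\sigma|Q(z-\hat z^r)|\ \ge\ a\sqrt{\varepsilon_r}\qquad\text{for all }z\in K. \tag{4}
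$$

*Proof* For $\delta>0$ and an integer $k\geq0$, let $Z(k,\delta)$ be the set of points $z$ with $|Q(z-\bar z)|\le\delta$ that lie in a member of $\mathfrak F$ of dimension at most $k$. By hypothesis there is a least $k(\delta)\in\{1,\dots,\dim V\}$ for which this set is unbounded. The number $k(\delta)$ can only increase as $\delta$ decreases. We may therefore fix $\delta\le\sigma$ with $k(\delta)=k(\delta/2)=:k$.

Let $R\ge0$ bound the trace on $Z(k-1,\delta)$. Choose $F_r\in\mathfrak F$ of dimension at most $k$ and $v^r\in F_r$ with
$$|Q(v^r-\bar z)|\le\delta/2,\qquad R<\operatorname{tr}v^r\to\infty .$$
Consider the convex set
$$C_r:=\{z\in\operatorname{span}F_r:\ |Q(z-\bar z)|\le\delta,\ \operatorname{tr}z>R\}.$$
It contains $v^r\in F_r$. It misses the relative boundary of $F_r$, because that boundary is a union of members of $\mathfrak F$ of dimension less than $k$. Hence $C_r\subset F_r$.

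It follows that $Q$ is injective on $\operatorname{span}F_r$. Indeed, let $h\in M\cap\operatorname{span}F_r$, with the sign chosen so that $\operatorname{tr}h\ge0$. Then $v^r+th\in C_r\subset F_r$ for all $t\ge0$. So $h\in F_r\cap M=\{0\}$.

We can thus define
$$m_r:=\max\{\operatorname{tr}h:\ h\in\operatorname{span}F_r,\ |Qh|\le1\},$$
attained at some $h^r$. Since $\operatorname{tr}v^r\le m_r(|Q\bar z|+\delta)$, we have $m_r\to\infty$, and we may assume $m_r\ge1$. Put
$$\hat z^r:=v^r+\tfrac\delta2h^r,\qquad\varepsilon_r:=m_r^{-2}.$$
Then $\hat z^r\in C_r\subset F_r$ and $\operatorname{tr}\hat z^r\ge m_r\delta/2$.

Let $z\in K$, and let $P$ project onto $\operatorname{span}F_r$. By Lemma 2.1(i),
$$
\operatorname{tr}z\ge\operatorname{tr}Pz\ge\operatorname{tr}\hat z^r-m_r|Q(Pz-\hat z^r)|
\ge m_r\Big(\tfrac\delta2-|Q(z-\hat z^r)|-2\sqrt{\langle q_{F_r},z\rangle\operatorname{tr}z}\Big).
$$
Multiply by $\varepsilon_r$ and use the arithmetic–geometric mean inequality. This gives
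$$
\tfrac\delta2\sqrt{\varepsilon_r}\le2\varepsilon_r\operatorname{tr}z+\langle q_{F_r},z\rangle+|Q(z-\hat z^r)| .
$$
Since $2\sigma\le1$, (4) holds with $a=\sigma\delta/2$. □

Call $(x^r,y^r)\in\mathcal S(\pi^r)$, with slacks $s^r$, an *escaping sequence* at $\bar\pi$ if $\pi^r\to\bar\pi$ and one of the following holds:

- **(E1)** $|y^r|\to\infty$ and no $F(y^r)$ meets $L$;
- **(E2)** $|x^r|\to\infty$ and no $F(s^r)$ meets $N$.

Excluding (E1) is close in spirit to the bounded extreme point property of [12].

**Proposition 3.1** *Suppose that there is an escaping sequence at $\bar\pi$. Then, for every neighborhood $U$ of $\bar\pi$, there are $a_U>0$ and pairs of distinct problems $\pi,\tilde\pi\in U\cap\Pi^\circ$, with $\|\pi-\tilde\pi\|$ arbitrarily small, such that*
$$|\vartheta(\pi)-\vartheta(\tilde\pi)|\ge a_U\|\pi-\tilde\pi\|^{1/2}.$$

*Proof* For large $r$, the problems constructed below lie within a fixed multiple of $\sigma$ from $\bar\pi$. They are therefore interior to $U$ if $\sigma$ is small.

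*Case (E1).* Take $M=L$ and $\bar z$ with $A^*\bar z=-\bar c$. Let $\mathfrak F$ consist of the faces that do not meet $L$ and are orthogonal to some $s\in K\cap(b+N)$ with $|b-\bar b|\le\sigma$. This family contains $F(y^r)$ for large $r$, so Lemma 3.1 applies.

Take one term $(\varepsilon,F,\hat z)$ of the resulting sequence, and let $b,s$ correspond to $F$. Put
$$\hat c:=-A^*\hat z,\qquad\hat b:=b+\sigma q_F .$$
For nonzero $w\in L\cap K$ we have $\langle\hat b,w\rangle\ge\sigma\langle q_F,w\rangle>0$. Hence $\hat b$ and $\hat b+\varepsilon\mathbf 1$ are strictly feasible, and the values can be computed from the dual. Every dual feasible $y\in K\cap(\hat z+L)$ satisfies
$$\langle\hat b,y-\hat z\rangle=\langle s+\sigma q_F,y\rangle\ge\sigma\langle q_F,y\rangle .$$
So $\vartheta(\hat c,\hat b)=-\langle\hat b,\hat z\rangle$, and (4) gives
$$-\infty<\vartheta(\hat c,\hat b+\varepsilon\mathbf 1)\le\vartheta(\hat c,\hat b)-a\sqrt\varepsilon .$$

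Finally, replace $\hat c$ by $\hat c-\tau A^*\mathbf 1$. Both values are finite, concave and upper semicontinuous in $\tau\ge0$, hence continuous at $0$. For small $\tau>0$ we obtain two problems in $\Pi^\circ$ at distance $\varepsilon\|\mathbf 1\|$ whose values differ by at least $a\sqrt\varepsilon/2$.

*Case (E2).* Take $M=N$ and $\bar z=\bar b$. Let $\mathfrak F$ consist of the faces that do not meet $N$ and are orthogonal to some $y\in K$ with $|A^*y+\bar c|\le\sigma$. Since $A$ is injective, $|s^r|\to\infty$, and Lemma 3.1 applies.

For a term $(\varepsilon,F,\hat z)$ with corresponding $y$, put
$$v:=y+\sigma q_F,\qquad\hat c:=-A^*v,\qquad\hat b:=\bar b+Q(\hat z-\bar b).$$
By (2), $\hat c$ and $\hat c-\varepsilon A^*\mathbf 1$ are strictly feasible. The slacks of the points $x\in\mathcal F(\hat b)$ form the set $K\cap(\hat z+N)$, and
$$(\hat c-tA^*\mathbf 1)'x=\langle v+t\mathbf 1,s-\hat b\rangle\qquad(t\in\mathbb R).$$
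So $\vartheta(\hat c,\hat b)=-\langle v,\hat b\rangle$, and (4) gives
$$\vartheta(\hat c-\varepsilon A^*\mathbf 1,\hat b)\ge\vartheta(\hat c,\hat b)+a\sqrt\varepsilon-\varepsilon\operatorname{tr}\hat b .$$
Here $\hat b$ stays bounded along the sequence.

Replace $\hat b$ by $\hat b+\tau\mathbf 1$. By duality, both values are finite, convex and lower semicontinuous in $\tau\ge0$. We conclude as in the first case. □

## 4 Exact Lipschitz Modulus Under Canonical Perturbations

The next lemma reaches the exposed KKT pairs from inside $\Pi^\circ$. It adapts a classical argument for subdifferentials [17, Theorem 25.6].

**Lemma 4.1** *Let $(\hat x,\hat y)$ be an exposed point of $\mathcal S(\bar\pi)$. There are problems $\pi^t\in\Pi^\circ$ such that, as $t\downarrow0$, $\pi^t\to\bar\pi$ and all points of $\mathcal S(\pi^t)$ converge uniformly to $(\hat x,\hat y)$.*

*Proof* Let $(\hat x,\hat y)$ be the only minimizer of $\varphi(x,y)=\gamma'x+\langle\beta,y\rangle$ on $\mathcal S(\bar\pi)$. Then $\varphi$ is positive on $(D\times W)\setminus\{0\}$. Put $\pi^t:=\bar\pi+t(\gamma,\beta)$.

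On the unit vectors of $L\cap K$, the functional $\bar b$ is nonnegative, and $\beta$ is positive wherever $\bar b$ vanishes. By compactness and (2), $\bar b+t\beta$ is strictly feasible for small $t>0$. The same argument applies to $\bar c+t\gamma$.

Adding (3) for $(\pi^t,\bar\pi)$ and for $(\bar\pi,\pi^t)$ shows that $\varphi\le\varphi(\hat x,\hat y)$ on $\mathcal S(\pi^t)$. By Lemma 2.2(iii), these sets stay bounded as $t\downarrow0$. Their cluster points minimize $\varphi$ on $\mathcal S(\bar\pi)$, and so equal $(\hat x,\hat y)$. □

**Theorem 4.1** *Let $K$ be a symmetric cone and $\bar\pi\in\operatorname{dom}\vartheta$. The following are equivalent.*

(a) *$\vartheta^R$ is Lipschitz continuous at $\bar\pi$, that is, $\operatorname{lip}\vartheta^R(\bar\pi)<\infty$.*

(b) *For some neighborhood $U$ of $\bar\pi$, one has $|\vartheta(\pi)-\vartheta(\tilde\pi)|=o(\|\pi-\tilde\pi\|^{1/2})$ as $\|\pi-\tilde\pi\|\to0$, uniformly over $\pi,\tilde\pi\in U\cap\Pi^\circ$.*

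(c) *$\mathcal S(\bar\pi)\ne\emptyset$, the constants $k^+$ and $e^+$ are finite, and unbounded faces persist at $\bar\pi$.*

*In that case every problem of $\operatorname{cl}\Pi^\circ$ near $\bar\pi$ has a KKT pair, and*
$$\operatorname{lip}\vartheta^R(\bar\pi)=k^++e^+. \tag{5}$$

*Proof* Clearly (a) implies (b).

(b) ⇒ (c). By Proposition 3.1, it suffices to construct an escaping sequence whenever (c) fails.

If $\mathcal S(\bar\pi)=\emptyset$, take KKT pairs of problems $\pi^r\in\Pi^\circ$ with $\pi^r\to\bar\pi$. They have no cluster point, so a subsequence escapes by Lemma 2.2(ii). If $k^+$ or $e^+$ is infinite, take $\pi^r=\bar\pi$ and a divergent sequence of extreme points.

Suppose now that persistence fails at $(x,y)\in\mathcal S(\bar\pi)$, with slack $s$. Let $g_r\to\mathrm{id}$ witness the lack of robustness, and choose $t_r\to\infty$ with $t_r(g_r-\mathrm{id})\to0$. There are two possibilities.

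- There is a nonzero $w\in F(y)\cap L$, but no $g_rF(y)$ meets $L$. Put
$$x^r=x,\qquad s^r=g_rs,\qquad y^r=g_r(y+t_rw).$$
- There is a nonzero $-Ad\in F(s)$, but no $g_rF(s)$ meets $N$. Put
$$x^r=x+t_rd,\qquad s^r=g_r(s-t_rAd),\qquad y^r=g_ry.$$

In both cases $F(y^r)=g_rF(y)$ and $F(s^r)=g_rF(s)$, and these two faces are orthogonal. So $(x^r,y^r)$ is a KKT pair of
$$\pi^r:=(-A^*y^r,\ Ax^r+s^r).$$
By the choice of $t_r$ we have $\pi^r\to\bar\pi$, and the sequence escapes.

(c) ⇒ (a), *with the upper bound in* (5). Let $(x,y)$ be a limit of KKT pairs of problems $\pi^r\in\Pi^\circ$ with $\pi^r\to\bar\pi$, and let $s=\bar b-Ax$. By Lemmas 2.2(ii) and 2.1(ii), $F(y)$ does not meet $L$ robustly and $F(s)$ does not meet $N$ robustly. By persistence, they do not meet these subspaces at all. So $x$ and $y$ lie in bounded faces of the optimal sets, and are convex combinations of extreme points. Every such limit therefore satisfies
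$$\|x\|\le e^+,\qquad\|y\|_*\le k^+. \tag{6}$$

Let $B_\delta$ be the open ball of radius $\delta$ about $\bar\pi$, and let $T_\delta:=\mathcal S(B_\delta\cap\Pi^\circ)$. This set is connected, as the image of a convex set under an upper semicontinuous mapping with nonempty convex values.

The set $\mathcal S(\bar\pi)$ contains no line, so it has extreme points, and each of them is a limit of exposed points [17, Theorem 18.6]. By Lemma 4.1, every $T_\delta$ then contains a pair with $\|x\|+\|y\|_*<e^++k^++1$. If every $T_\delta$ were unbounded, every $T_\delta$ would contain a pair with
$$\|x\|+\|y\|_*=e^++k^++1 .$$
Letting $\delta\downarrow0$ would contradict (6).

Thus $T_\delta$ is bounded for small $\delta$. By (6), for each $\eta>0$ there is $\delta>0$ such that $\|x\|\le e^++\eta$ and $\|y\|_*\le k^++\eta$ on $T_\delta$. By Lemma 2.2(iv), all problems in $B_\delta\cap\operatorname{cl}\Pi^\circ$ have KKT pairs and satisfy
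$$|\vartheta(\pi)-\vartheta(\tilde\pi)|\le(e^++\eta)\|c-\tilde c\|_*+(k^++\eta)\|b-\tilde b\|. \tag{7}$$

*The lower bound in* (5). Let $(\hat x,\hat y)$ be an exposed point of $\mathcal S(\bar\pi)$ and $\eta>0$. By Lemma 4.1 and upper semicontinuity, every neighborhood of $\bar\pi$ contains a nonempty open set $O\subset\Pi^\circ$ such that $\|x-\hat x\|\le\eta$ and $\|y-\hat y\|_*\le\eta$ on $\mathcal S(O)$.

Choose $\gamma,\beta$ with $\|\gamma\|_*=\|\beta\|=1$, $\gamma'\hat x=\|\hat x\|$ and $\langle\beta,\hat y\rangle=-\|\hat y\|_*$. Take $\pi$ and $\tilde\pi=\pi+\tau(\gamma,\beta)$ in $O$, with $\tau>0$. Then $\|\tilde\pi-\pi\|=\tau$, and (3) gives
$$\vartheta(\tilde\pi)-\vartheta(\pi)\ge\tau\,(\|\hat x\|+\|\hat y\|_*-2\eta).$$
The exposed points are dense in $\operatorname{extr}\mathcal F^{op}(\bar\pi)\times\operatorname{extr}\Lambda(\bar\pi)$, so (5) follows. □

Write $\vartheta^R_{\bar c}=\vartheta^R(\bar c,\cdot)$ and $\vartheta^R_{\bar b}=\vartheta^R(\cdot,\bar b)$. The next result extends the addition rule of [1, Corollary 5.1].

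**Corollary 4.1** *Suppose that $\vartheta^R$ is Hölder continuous of some order $\alpha>1/2$ in a neighborhood of $\bar\pi$. Then it is Lipschitz continuous at $\bar\pi$, and its modulus is the sum of*
$$\operatorname{lip}\vartheta^R_{\bar c}(\bar b)=k^+\qquad\text{and}\qquad\operatorname{lip}\vartheta^R_{\bar b}(\bar c)=e^+ .$$

*Proof* Theorem 4.1 applies, and (7) gives the two upper bounds. Let $y\in\operatorname{extr}\Lambda(\bar\pi)$, $t>0$ and $b^t:=\bar b+tq_{F(y)}$. Since $F(y)$ does not meet $L$, $b^t$ is strictly feasible. The function $\vartheta(\bar c,\cdot)$ is finite near $b^t$ and bounded below by $-\langle\cdot,y\rangle$, with equality at $b^t$. Letting $t\downarrow0$ gives $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)\ge\|y\|_*$.

For an extreme point $x$ with slack $s$, argue in the same way with $c^t:=\bar c-tA^*q_{F(s)}$ and the bound $\vartheta(c,\bar b)\le c'x$. □

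**Remark 4.1** In LP, condition (c) always holds. So (5) is the exact modulus for every solvable linear program and every norm, with the quotient norm when $A$ is not injective.

The first example shows that the exponent $1/2$ is sharp and that the assumption on the cone cannot be dropped.

**Example 4.1** Let $K$ be the semidefinite cone of order 2, let $E_{ij}$ be the matrix units, and let $Ax=x(E_{12}+E_{21})$. Then
$$\vartheta^R(c,b)=cb_{12}-|c|\sqrt{b_{11}b_{22}}.$$
Around $(1,E_{22})$ this function is Hölder continuous of order $1/2$ and not Lipschitz continuous.

Now take the power cone $\{z:\ z_1,z_2\ge0,\ |z_3|\le z_1^\alpha z_2^{1-\alpha}\}$ with $1/2<\alpha<1$, and $Ax=(0,0,x)$. The value is $cb_3-|c|b_1^\alpha b_2^{1-\alpha}$. Around $(1,(0,1,0))$ it is Hölder continuous of order $\alpha$ and not Lipschitz continuous.

The second example shows that persistence does not follow from the other requirements in (c).

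**Example 4.2** Add the scalar constraint $\beta+x\ge0$ to the first problem of Example 4.1, with nominal value $\bar\beta=0$. Then $A^*(Y,\zeta)=2Y_{12}-\zeta$, and
$$\mathcal F^{op}(\bar\pi)=\{0\},\qquad\Lambda(\bar\pi)=\{(tE_{11},1):t\ge0\}.$$
So $k^+$ and $e^+$ are finite. The face $\mathbb R_+E_{11}\times\mathbb R_+$ meets $L$. Its rotation $\mathbb R_+vv'\times\mathbb R_+$, with $v=(1,-\tau)'$ and $\tau>0$, does not. Accordingly, the value for $c>0$,
$$\vartheta^R=c\max\{-\beta,\ b_{12}-\sqrt{b_{11}b_{22}}\},$$
is not Lipschitz continuous at $\bar\pi$. It is nevertheless calm there: $|\vartheta^R(\pi)-\vartheta^R(\bar\pi)|=O(\|\pi-\bar\pi\|)$.

## 5 Lipschitz Continuity for Generic Constraint Operators

This section makes condition (c) explicit for almost every $A$. We start by showing that robustness is an algebraic property for the smallest faces that meet a subspace. Observe that a nonzero $w\in M\cap K$ generates an extreme ray of $M\cap K$ if and only if
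$$M\cap\operatorname{span}F(w)=\mathbb Rw. \tag{8}$$

**Lemma 5.1** *Let $w$ generate an extreme ray of $M\cap K$. Then $F(w)$ meets $M$ robustly if and only if the span of every face of the same type contains a nonzero vector of $M$. This holds, in particular, if $\dim F(w)>\operatorname{codim}M$.*

*Proof* Let $E=\operatorname{span}F(w)$. The set of $g\in G$ with $M\cap gE\ne\{0\}$ is the zero set of a Gram determinant, which is a real analytic function on the connected group $G$. If this set contains a neighborhood of the identity, it is all of $G$.

Conversely, let $g_r\to\mathrm{id}$ and take unit vectors $z^r\in M\cap g_rE$. By (8), after changing signs, $g_r^{-1}z^r\to w/|w|$. This limit is interior to $F(w)$ relative to $E$. So $z^r\in g_rF(w)$ for large $r$. □

**Theorem 5.1** *For $\bar\pi\in\operatorname{dom}\vartheta$, consider the condition*
$$
\dim F(w)>n\ \ \text{for all }w\in W\setminus\{0\},\qquad\dim F(-Ad)>\dim V-n\ \ \text{for all }d\in D\setminus\{0\}. \tag{9}
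$$
*For every injective $A$, condition (9) implies that $\vartheta^R$ is Lipschitz continuous at $\bar\pi$. For every $A$ outside a Lebesgue null set, the converse holds at all $\bar\pi\in\operatorname{dom}\vartheta$.*

*Proof* Assume (9). The cones $W$ and $-AD$ are faces of $L\cap K$ and $N\cap K$. Each face of $K$ appearing in (9) contains an extreme ray of the corresponding cone. By Lemma 5.1, it meets $L$, respectively $N$, robustly.

Suppose that $\mathcal S$ were unbounded on $\Pi^\circ$ near $\bar\pi$. Lemma 2.2(iii) would give a nonzero $(d,w)\in D\times W$ that is a limit of normalized KKT pairs. A nonzero component of $(d,w)$ would contradict Lemmas 2.2(ii) and 2.1(ii). Hence Lemma 2.2(iv) gives Lipschitz continuity.

For the converse we use transversality, as in the genericity results of [18]. Let $1\le k\le\dim V$, and fix one face of each type. Almost every linear map $T:V\to\mathbb R^k$ is surjective and has the following two properties.

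- **(G1)** $T$ is injective on the span of each fixed face of dimension at most $k$.
- **(G2)** For every nonzero face $F$, zero is a regular value of $(g,z)\mapsto Tgz$ on $G\times\operatorname{ri}F$.

For (G2) it suffices to consider the fixed faces. The map $(T,g,z)\mapsto Tgz$ is a submersion because $gz\ne0$, so the parametric transversality theorem [19, Chapter 2] applies. Both properties depend only on $M=\ker T$. They therefore hold for almost every subspace $M$ of codimension $k$. So, for almost every $A$, they hold both for $M=L$ and for $M=N$. (If $N=V$, the second half of (9) is trivial.)

*Claim.* Under (G1) and (G2), if a face $F$ meets $M$ robustly and $M\cap\operatorname{span}F=\mathbb Rw$ with $w\in F$, then $\dim F(w)>k$.

Suppose that there is $p\in F\setminus F(w)$. By (G2) and the implicit function theorem, as $\tau\downarrow0$ there are $g_\tau\to\mathrm{id}$ and $z_\tau\to w$, with $z_\tau\in F(w)$, such that
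$$g_\tau(z_\tau-\tau p)\in M .$$
For small $\tau$, the space $M\cap g_\tau\operatorname{span}F$ has dimension at most one, so this vector spans it. Now $z_\tau-\tau p\notin F$, since otherwise $p$ would belong to the face $F(w)$. Also $z_\tau-\tau p\notin-F$, since it is close to $w$. So $g_\tau F$ does not meet $M$, a contradiction. Thus $F=F(w)$, and the claim follows from Lemma 5.1 and (G1).

Now let $\vartheta^R$ be Lipschitz continuous at $\bar\pi$, and let $w$ generate an extreme ray of $W$. By Theorem 4.1 and [17, Theorem 18.5], $\Lambda(\bar\pi)$ is the sum of a compact set and $W$. So $\langle q_{F(w)},\cdot\rangle$ attains its minimum on $\Lambda(\bar\pi)$, and the minimizers form a face with recession cone $\mathbb R_+w$.

Inside this face take an unbounded face $H$ of least dimension. Its proper faces are bounded, so its relative boundary is bounded in norm by $k^+$. A closed convex set of dimension at least two that contains no line is the convex hull of its relative boundary [17, Theorem 18.4]. Hence $H$ is a half-line with direction $w$.

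For $y\in\operatorname{ri}H$ we have $H=(y+L)\cap F(y)$, and so $L\cap\operatorname{span}F(y)=\mathbb Rw$. By persistence, $F(y)$ meets $L$ robustly. The claim gives $\dim F(w)>n$. The inequality passes from the extreme rays to all nonzero elements of $W$.

The same argument, applied to $N$ and the set $\bar b-A\mathcal F^{op}(\bar\pi)$ of optimal slacks, gives the second half of (9). □

**Corollary 5.1** *Let $K$ be the cone of real positive semidefinite matrices of order $m$. Suppose that neither $n+1$ nor $m(m+1)/2-n+1$ is a triangular number. Then, for almost every $A$, the function $\vartheta^R$ is Lipschitz continuous exactly at the problems that satisfy both Slater conditions.*

*Proof* Suppose that (9) holds and that $W$ or $-AD$ has an extreme ray. By (8) and (9), the corresponding face has dimension $n+1$ or $\dim V-n+1$. But a face of rank $\rho$ has dimension $\rho(\rho+1)/2$. □

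For the excluded values of $n$, Lipschitz continuity without the Slater condition can occur through (9).

**Example 5.1** Let $m=3$, $n=2$, $\bar b=E_{33}$ and
$$Ax=x_1(E_{11}-E_{22})+x_2(E_{12}+E_{21}).$$
Then $\mathcal F(\bar b)=\{0\}$, $D=\{0\}$ and $W=\mathbb R_+(E_{11}+E_{22})$. The Slater condition fails. The face of $E_{11}+E_{22}$ has dimension $3$, so (9) holds for every $\bar c$. The set $\Lambda(\bar\pi)$ is a half-line whose endpoint has trace $|\bar c|$. With the spectral norm on $V$, formula (5) gives $\operatorname{lip}\vartheta^R(\bar\pi)=|\bar c|$.

## 6 Hoffman's Bound Under RHS Perturbations

We now apply Lemma 3.1 to the feasible set. The statements of this section do not depend on the norms, so all distances are Euclidean.

**Theorem 6.1** *Let $\bar x\in\mathcal F(\bar b)$ and $1/2<\alpha\le1$. The following are equivalent.*

(a) *There is $\kappa\geq0$ such that*
$$\operatorname{dist}(x,\mathcal F(b))\le\kappa\operatorname{dist}(b-Ax,K)^\alpha$$
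*for all $(x,b)$ near $(\bar x,\bar b)$ with $\mathcal F(b)\ne\emptyset$.*

(b) *For every nonzero $w\in W$, the face $F(w)$ meets $L$ robustly.*

(c) *Whenever $w$ generates an extreme ray of $W$, the operator $A^*$ fails to be injective on the span of every face of the same type as $F(w)$.*

*In particular, (a) holds for one $\alpha>1/2$ only if it holds for $\alpha=1$.*

*Proof* For nonzero $w\in W$, the face $F(w)$ contains an extreme ray of $W$. So (b) and (c) are equivalent by Lemma 5.1.

(b) ⇒ (a). It suffices to treat $\alpha=1$. We may also restrict attention to strictly feasible $b$, because the general case follows by applying the bound to $b+\tau\mathbf 1$ and letting $\tau\downarrow0$.

Suppose that $(x^r,b^r)\to(\bar x,\bar b)$, with $b^r$ strictly feasible, and that
$$|p^r-x^r|>r\delta_r .$$
Here $p^r$ is the projection of $x^r$ onto $\mathcal F(b^r)$, and $\delta_r:=\operatorname{dist}(b^r-Ax^r,K)\to0$. The point $p^r$ is optimal for the objective $c^r:=(p^r-x^r)/|p^r-x^r|$, so there is $y^r$ with $(p^r,y^r)\in\mathcal S(c^r,b^r)$. Then
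$$|p^r-x^r|=-\langle y^r,b^r-Ax^r\rangle\le|y^r|\,\delta_r .$$
Hence $|y^r|\to\infty$ and $|p^r|=o(|y^r|)$. Since $A^*y^r=-c^r$ and $\langle b^r,y^r\rangle=-(c^r)'p^r$, any cluster point $w$ of $y^r/|y^r|$ lies in $W$. By Lemmas 2.2(ii) and 2.1(ii), $F(w)$ does not meet $L$ robustly. This contradicts (b).

(a) ⇒ (b). Suppose that $w\in W\setminus\{0\}$, $g_r\to\mathrm{id}$, and no $g_rF(w)$ meets $L$. Put $\bar s=\bar b-A\bar x$, which is orthogonal to $F(w)$. For small $\sigma>0$, let $\mathfrak F$ consist of the faces that do not meet $L$ and are orthogonal to some $s\in K$ with $|s-\bar s|\le\sigma$. This family contains $g_rF(w)$ for large $r$. Lemma 3.1 applies with $M=L$, $\bar z=0$ and $z^r=t_rg_rw$, where $t_r\to\infty$ and $t_r(g_r-\mathrm{id})\to0$.

Take a term $(\varepsilon,F,\hat z)$ with corresponding $s$. We have
$$\sigma|Q(z-\hat z)|=\max\{\langle h,z-\hat z\rangle:\ h\in N,\ |h|\le\sigma\}.$$
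By (4) and the minimax theorem, a single such $h=-Ad$ satisfies
$$\langle\sigma q_F+\varepsilon\mathbf 1+h,z\rangle-\langle h,\hat z\rangle\ge a\sqrt\varepsilon\qquad\text{for all }z\in K .$$
Thus $\sigma q_F+\varepsilon\mathbf 1+h\in K$ and $\langle h,\hat z\rangle\le-a\sqrt\varepsilon$.

Put $b:=A\bar x+s+\sigma q_F$ and $x:=\bar x+d$. The pair $(x,b)$ is within $O(\sigma)$ of $(\bar x,\bar b)$, and $\bar x\in\mathcal F(b)$. Moreover,
$$\operatorname{dist}(b-Ax,K)\le\varepsilon|\mathbf 1|,\qquad\langle\hat z,b-Ax\rangle\le-a\sqrt\varepsilon .$$
Every $\tilde x\in\mathcal F(b)$ satisfies $\langle\hat z,b-A\tilde x\rangle\ge0$. Since $|Q\hat z|\le\sigma$, it follows that $a\sqrt\varepsilon\le\sigma|A(x-\tilde x)|$. This contradicts (a) as $\varepsilon\to0$. □

Call a subspace $M$ *uniform* if, whenever a face meets $M$, every face of the same type does. In LP every subspace is uniform. The last theorem therefore contains Hoffman's theorem and the finiteness result of [1], and shows how far they extend among symmetric cones.

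**Theorem 6.2**

(i) *There is $\kappa\ge0$ such that $\operatorname{dist}(x,\mathcal F(b))\le\kappa\operatorname{dist}(b-Ax,K)$ for all $x$ and all $b$ with $\mathcal F(b)\ne\emptyset$ if and only if $L$ is uniform.*

(ii) *The function $\vartheta^R$ is Lipschitz continuous at every point of its domain if and only if both $L$ and $N$ are uniform.*

(iii) *If $M$ is uniform, each generator of an extreme ray of $M\cap K$ has rank zero, rank one or full rank in every block.*

(iv) *Suppose that $K$ has a single block, and recall that $N\neq\{0\}$. Then the bound in (i) holds if and only if $N\cap\operatorname{int}K\neq\emptyset$ or $N=v^\perp$ for some $v\in\operatorname{int}K$. The property in (ii) holds if and only if $N$ equals $V$, $\mathbb Rv$ or $v^\perp$ for some $v\in\operatorname{int}K$.*

*Proof* (i), (ii) For a face $F$, the set of $g\in G$ such that $gF$ meets $M$ is closed. Since $G$ is connected, $M$ is uniform if and only if $F(w)$ meets $M$ robustly for every nonzero $w\in M\cap K$.

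We have $\mathcal F(tb)=t\mathcal F(b)$ and $\vartheta(t\pi)=t^2\vartheta(\pi)$ for $t>0$. So each global property is equivalent to the corresponding local property at the origin. There $W=L\cap K$, $-AD=N\cap K$, $\mathcal S(0)=D\times W$ and $k^+=e^+=0$. Apply Theorems 6.1 and 4.1.

(iii) Let $w$ generate an extreme ray of $M\cap K$. By (8), no proper face of $F(w)$ meets $M$. By uniformity, every face of the same type meets $M$, and none of its proper faces does. So the span of such a face intersects $M$ in a line through its relative interior.

Suppose that $w$ has rank $\rho$ in some block, with $\rho$ neither zero nor full. In the idempotent of $F(w)$, replace the component in that block by an idempotent $v$ of rank $\rho+1$, and call the result $u$. The space $V_v$ is a Jordan algebra of rank $\rho+1$ with unit $v$. Let $H$ be the projection of $M\cap V_u$ onto $V_v$.

A singular element of $V_v$ lies in $V_{v'}$ for some idempotent $v'\in V_v$ of rank $\rho$. The first paragraph then gives two facts.

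- Every nonzero singular element of $H$ is positive or negative semidefinite of rank exactly $\rho$.
- For each such $v'$, the space $H$ contains a positive definite element of $V_{v'}$.

By the second fact, $\dim H\ge2$ and $H$ contains a positive definite element of $V_v$. After a linear automorphism of the cone of $V_v$, which preserves the first fact, we may assume $v\in H$. Take $h\in H\setminus\mathbb Rv$. For each eigenvalue $\lambda$ of $h$, the element $h-\lambda v$ is nonzero and singular, hence semidefinite of rank $\rho$. So every eigenvalue of $h$ is simple and is either the largest or the smallest one. This forces $\rho+1\le2$.

(iv) Let $M$ be uniform with $M\cap K\neq\{0\}$, and take a generator of an extreme ray. If it has full rank, (8) shows that $M$ is a line through $\operatorname{int}K$. Otherwise it has rank one, so $M$ contains all primitive idempotents and $M=V$. Conversely, these subspaces are uniform, and so is every $M$ with $M\cap K=\{0\}$.

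By (2), $L\cap K=\{0\}$ if and only if $N\cap\operatorname{int}K\neq\emptyset$. Applying the classification to $L$, and then also to $N$, gives the two assertions. □

## 7 Conclusions

For linear programs over a symmetric cone with a fixed constraint operator, the Lipschitz modulus of the restricted optimal value under canonical perturbations has been determined at every problem with a finite value.

- The modulus is $k^++e^+$ if KKT pairs exist and unbounded faces persist. Otherwise it is infinite (Theorem 4.1).
- When the modulus is infinite, a square-root variation occurs in every neighborhood, even between problems satisfying both Slater conditions. No order in $]\frac12,1[$ can be the best Hölder order of $\vartheta^R$ around a problem.
- For almost every constraint operator, finiteness is equivalent to the dimension count (9) (Theorem 5.1).
- Error bounds that are uniform in the RHS show the same gap and have an algebraic characterization (Theorem 6.1).
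- With a single block, $\vartheta^R$ is Lipschitz continuous everywhere only for the extreme eigenvalue problem, its dual, and the trivial case $N=V$ (Theorem 6.2).

The gap concerns the comparison of two perturbed problems, with both $c$ and $b$ allowed to vary. We make no such claim for calmness, or for a single fixed objective. We have also not determined which best Hölder orders below $1/2$ occur, nor the computational complexity of checking persistence.
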